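# The Exchange Rate Between Comparisons and Similarities in Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak a planted hierarchy can be and still be found from passively collected quadruplet comparisons. In the model of Ghoshdastidar, Perrot and von Luxburg, the noise lies in the similarities, so comparisons are dependent and their information does not add up. We show that $\lambda N^2/4$ comparisons on $N$ objects have the same sharp thresholds, for exact and for weak recovery, as the full similarity matrix with its noise variance divided by $I(\lambda)$. Here $I(\lambda)$ is the Fisher information of a sparse random partial order. The lower bounds hold for all estimators, and polynomial-time algorithms match them. As a consequence, coming within a factor $1+\varepsilon$ of the threshold for known similarities takes $\Theta\big(N^2/(\varepsilon\ln\frac1\varepsilon)\big)$ comparisons.

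## 1 Introduction

People often find it easier to compare two similarities than to put a number on one. Comparison-based clustering therefore works with quadruplets, which record which of two pairs of objects is the more similar. A basic question is how much is lost when the numbers are replaced by a random sample of such records.

Ghoshdastidar et al. (2019) studied quadruplets under a planted hierarchy with gap $\delta$ between levels and Gaussian noise of variance $\sigma^2$. For bounded depth and constant $\delta/\sigma$, their kernel method recovers the hierarchy from $O(N^{7/2}\ln N)$ passive comparisons. Even with all comparisons, their guarantee needs $\delta/\sigma\gtrsim(\ln N/N)^{1/4}$.

For a bounded number of flat clusters, Perrot et al. (2020) reached $\delta/\sigma\gtrsim(\ln N/N)^{1/2}$ using order $N(\ln N)^2\sigma^2/\delta^2$ comparisons. At the weakest admissible signal this is $N^2\ln N$. Their similarity, the number of wins of a pair minus its number of losses, was applied to hierarchies by Mandal et al. (2023).

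**Motivation.** These guarantees leave logarithmic factors and constants undetermined. The difficulty is dependence. At the weakest signals a typical pair enters several comparisons, all of which see the same noisy similarity, and transitivity links it to pairs that it never met.

Sharp thresholds are known for block models with independent observations (Abbe et al., 2016; Deshpande et al., 2017; Dreveton et al., 2023). It is also known that a noisy channel applied independently to each entry of a weak signal acts through its Fisher information (Krzakala et al., 2016; Perry et al., 2018). We prove a principle of this kind for comparisons, where there is no entrywise channel.

**Contribution 1: Sharp lower bounds.** For any fixed depth, we find the signal-to-noise ratio below which no estimator recovers the hierarchy, and the ratio below which no estimator correlates with it. The sampling rate enters both through one function $I(\lambda)$, whose behaviour we determine at both ends of its range.

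**Contribution 2: A similarity that attains the bounds.** We score a pair by its posterior mean given the nearby comparisons. This extends the normal scores of rank statistics (Chernoff and Savage, 1958), and it can be computed by the belief propagation equations of Cantwell and Moore (2022). Those authors gave numerical evidence that belief propagation is accurate on sparse partial orders. We prove that the posterior means are local on average, so that these scores retain an arbitrarily large share of the information.

## 2 Background

This section fixes the model and describes the comparisons as an oriented random graph.

### 2.1 Planted hierarchical model

We use the model of Ghoshdastidar et al. (2019), which goes back to Balakrishnan et al. (2011). Fix $L\ge1$ and let $N=2^LN_0\to\infty$. A labelling $\tau:[N]\to\{0,1\}^L$ is drawn uniformly among those whose *pure clusters* $\mathcal G_c=\tau^{-1}(c)$ all have size $N_0$. The first bit splits the objects into halves $\mathcal X_+$ and $\mathcal X_-$.

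Let $\ell(c,c')$ be the length of the longest common prefix of two labels. For each of the $n=\binom N2$ pairs $e=\{i,j\}$, put $\ell_e=\ell(\tau_i,\tau_j)$. Given $\tau$, the similarities are independent with
$$w_e\sim\mathcal N\big(\mu-(L-\ell_e)\delta,\ \sigma^2\big).$$
We write $s=\delta/\sigma$ and $\kappa=1-2^{-L}$. *Exact recovery* means finding the pure clusters and the tree above them. Estimators may know all model parameters.

### 2.2 Passive comparisons as a random partial order

Any two distinct pairs $e,f$ are compared independently with probability $p$, and a comparison reveals whether $w_e>w_f$. The data $\mathcal Q$ are thus an acyclic orientation of an Erdős–Rényi graph $H$ whose vertices are the $n$ pairs. We assume
$$np\to\lambda\in[0,\infty].$$
For $0<\lambda<\infty$, a pair enters $\lambda$ comparisons on average, and $|\mathcal Q|\sim\lambda N^2/4$.

## 3 The limits of comparison-based hierarchical clustering

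We first define $I(\lambda)$ and then show that it governs both kinds of recovery. All proofs are in the appendix.

### 3.1 The information in passive comparisons

Take a Galton–Watson tree with root $o$ and Poisson$(\lambda)$ offspring. Give its vertices independent standard normal values $Z_e$, and orient each edge by comparing its endpoints. Let $\mathcal T_R$ be the oriented tree up to depth $R$, with the values hidden. Define
$$I(\lambda)=\lim_{R\to\infty}\mathbf E\big[\mathbf E[Z_o\mid\mathcal T_R]^2\big],\qquad I(\infty)=1 .$$
The sequence is nondecreasing and bounded by $1$, so the limit exists.

**Proposition 1 (Behaviour of the information).** *The function $I$ is strictly increasing, and*
$$I(\lambda)=\frac\lambda\pi-\frac{\lambda^2}{8\pi}+O(\lambda^3)\quad\text{as }\lambda\to0,\qquad 1-I(\lambda)=\Theta\Big(\frac1{\lambda\ln\lambda}\Big)\quad\text{for }\lambda\ge2 .$$
*The squared correlation of $Z_o$ with the root's number of wins minus losses is $\frac{3\lambda}{\pi(\lambda+3)}\le I(\lambda)$.*

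If each comparison had fresh noise, the information per pair would be $\lambda/\pi$. Dependence makes it saturate at $1$. The win–loss count saturates earlier, at the classical efficiency $3/\pi$ of Wilcoxon scores.

### 3.2 Exact recovery

Fix integers $R\ge1$ and $B\ge2$. Suppose that the ball of radius $R$ around $e$ in $H$ induces a tree with at most $B$ vertices. Then the *local score* $\varphi_e$ is the conditional mean of the value at $e$ given the observed orientation of this tree, computed as if all values were independent standard normals. Otherwise we set $\varphi_e=0$. The scores can be read from a finite table. If $\lambda=\infty$, we first discard comparisons at random to reach a large finite mean degree.

Let $J=\mathbf E\varphi_o^2$ on the Galton–Watson tree. By Proposition 1 and the definition of $I$, these choices can bring $J$ arbitrarily close to $I(\lambda)$.

> **Algorithm 1: Hierarchical clustering with local scores.**
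> 1. Let $\bar\varphi$ be the average score. Form $\Psi_{ij}=\varphi_{\{i,j\}}-\bar\varphi$, with $\Psi_{ii}=0$, and its best approximation $\widehat\Psi$ of rank $2^L$.
> 2. Repeat $2^L$ times: among the balls of radius $Js\sqrt{N_0}/3$ centred at rows of $\widehat\Psi$, take one with the most unassigned rows, and make those rows a cluster. Assign leftover objects arbitrarily.
> 3. Repeat $\lceil\log_2N\rceil$ times: simultaneously move each $i$ to the cluster $G$ maximizing $\sum_{j\in G}\Psi_{ij}$.
> 4. Run average linkage on $\Psi$, starting from these clusters.

**Theorem 1 (Sharp threshold for exact recovery).** *Let $N_0s^2/\ln N\to\alpha\in(0,\infty)$.*

- *If $\alpha I(\lambda)<4$, every estimator achieves exact recovery with probability tending to $0$.*
- *If $\alpha I(\lambda)>4$, Algorithm 1 with $\alpha J>4$ achieves it with probability tending to $1$.*

*If the similarities themselves are observed, the same holds with $1$ in place of $I(\lambda)$.*

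For $\alpha<4$, therefore, no number of comparisons suffices, whether active or passive. For $\alpha>4$, the number of passive comparisons has a sharp threshold at
$$\frac{\lambda_*N^2}{4},\qquad \lambda_*=\inf\{\lambda:I(\lambda)>4/\alpha\}\in(0,\infty).$$
By Proposition 1, $\lambda_*\sim4\pi/\alpha$ as $\alpha\to\infty$. When $\alpha=4(1+\varepsilon)$ and $\varepsilon\to0$, it gives $\lambda_*=\Theta\big(1/(\varepsilon\ln\frac1\varepsilon)\big)$. Already for $L=1$, this removes a factor $\ln N$ from the bound of Perrot et al. (2020) in this regime and identifies the optimal constant.

### 3.3 Weak recovery

One may ask only for a set of objects that correlates with the hierarchy. The exchange rate is the same.

**Theorem 2 (Sharp threshold for weak recovery).** *Let $Ns^2\to\gamma\in(0,\infty)$.*

- *If $\gamma\kappa^2I(\lambda)<1$, then for every estimator $S\subseteq[N]$ and every label $c$,*
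$$\big(|S\cap\mathcal G_c|-2^{-L}|S|\big)/N\to0\quad\text{in probability}.$$
- *If $\gamma\kappa^2I(\lambda)>1$, there is $\varepsilon>0$ such that rounding the top eigenvector of $\Psi$, with $\gamma\kappa^2J>1$, gives a set $S$ with $\big||S\cap\mathcal X_+|-|S\cap\mathcal X_-|\big|\ge\varepsilon N$ with probability tending to $1$.*

*If the similarities themselves are observed, the same holds with $1$ in place of $I(\lambda)$.*

## 4 Conclusion

At the weakest signals, passive comparisons behave at both thresholds like similarities with noise variance $\sigma^2/I(\lambda)$. Neither threshold has a computational gap, and any superquadratic number of comparisons reaches the thresholds for known similarities. Our results assume fixed depth and comparisons that are faithful to the noisy similarities. They do not cover equality in the threshold conditions.

## Appendix A. Proofs of the theoretical results

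### A.1 Notation and standard tools

We write "whp" for "with probability tending to $1$", and $I$ for $I(\lambda)$. We may assume $\lambda>0$. The lower bounds for $\lambda=0$ follow from those for small $\lambda$, because an estimator can discard comparisons.

After an affine change of scale, the similarities are $X=\theta+Z$. Here $Z$ is standard normal in $\mathbb R^n$, $\theta_e=s(\ell_e-\bar\ell)$, and $\bar\ell=\kappa+O(1/N)$ is the average of the $\ell_e$. The *classes* $\{e:\ell_e=k\}$, $0\le k\le L$, have size $\Theta(n)$. Given $\tau$, the model is invariant under every class-preserving permutation of the $n$ pairs, whether or not it comes from a permutation of the objects.

Write the bits of a label $c$ as signs $\epsilon_0,\dots,\epsilon_{L-1}$, with prefixes $A_k=(\epsilon_0,\dots,\epsilon_{k-1})$. Summing a geometric series gives
$$\ell(c,\tilde c)-\kappa=\sum_{k=0}^{L-1}(1-2^{k-L})\,\mathbb I_{(A_k=\tilde A_k)}\,\epsilon_k\tilde\epsilon_k. \tag{1}$$

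We use four published facts.

**(F1)** If a density on $\mathbb R^n$ satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then square-integrable nondecreasing functions have nonnegative covariance under it (Karlin and Rinott, 1980).

**(F2)** The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). So the Chernoff, Hoeffding and Bernstein bounds apply to it.

**(F3)** Let $T$ be a sum of independent, centred, uniformly bounded variables with total variance $V$. If $x\to\infty$ and $x=o(\sqrt V)$, then $\mathbf P(T>x\sqrt V)=e^{-(1+o(1))x^2/2}$. These are Kolmogorov's exponential bounds (Stout, 1974).

**(F4)** Let $W$ be symmetric with zero diagonal and independent, centred, uniformly bounded entries of variance $J+o(1)$ above it. Let $A$ be deterministic and positive semidefinite, with bounded rank and top eigenvalue tending to $d$. Then the top eigenvalue of $W/\sqrt{JN}+A$ tends in probability to $\vartheta(d)$, which is $d+1/d$ for $d>1$ and $2$ otherwise. In particular, $\|W\|=O(\sqrt N)$ whp.

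Fact (F4) follows from Knowles and Yin (2013, Theorem 2.7). Equalizing the variances and adding a diagonal change $W$ by $o(\sqrt N)$ in norm, and eigenvalues of $A$ near $1$ are handled by a small perturbation.

### A.2 Analysis of the information

*Proof of Proposition 1.*

**For small $\lambda$,** recall that the expected maxima of two and three standard normals are $1/\sqrt\pi$ and $3/(2\sqrt\pi)$. This gives the following contributions.

| Tree | Probability, up to $O(\lambda^3)$ | Mean square of the conditional mean |
|---|---|---|
| One edge | $\lambda-2\lambda^2$ | $\frac1\pi$ |
| Two edges, root in the middle | $\lambda^2/2$ | $\frac23\cdot\frac9{4\pi}$ |
| Two edges, root at an end | $\lambda^2$ | $\frac13\cdot\frac9{4\pi}+\frac23\cdot\frac9{16\pi}$ |

Larger trees have probability $O(\lambda^3)$, and the expansion follows.

**For the win–loss count** $T$, we have $\mathbf E[TZ_o]=\lambda/\sqrt\pi$ and $\mathbf ET^2=\lambda+\lambda^2/3$. The conditional mean has at least the correlation of $T$.

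**To bound $1-I$ from below,** let $\Phi$ be the normal distribution function and let $z\ge0$ satisfy $1-\Phi(z)=1/\lambda$. With probability $1/(e\lambda)$, the root exceeds $z$ and none of its children does. Given this event, the tree and all other values, $Z_o$ is a standard normal conditioned to exceed $z$. Its density is at most $\lambda\Phi'(z)=O(\sqrt{\ln\lambda})$, so its variance is $\Omega(1/\ln\lambda)$.

**To bound $1-I$ from above,** we may take $t=\lambda/2$ large. By symmetry, it suffices to estimate $(Z_o)_+$ with mean squared error $O(1/(t\ln t))$.

Put $x_f=t(1-\Phi(Z_f))$ and $x=x_o$. Split the children of each vertex into two groups by fair coins. The positions $x_f$ in each group form a unit-rate Poisson process on $[0,t]$. Let $k_f$ count the first-group children of $f$ that beat $f$, and put $j=k_o$. Summing over the second-group children of the root, define
$$\hat x=j+\sum_f\big(\mathbb I_{(x_f<x)}-\mathbb I_{(k_f<j)}\big).$$
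This is a function of the comparisons and the coins.

Let $Y$ be a sum of $j$ independent unit exponentials, so that $\mathbf P(k_f<j\mid x_f=y,j)=\mathbf P(Y>y\mid j)$. Given $(x,j)$, the sum in $\hat x$ is a difference of independent Poisson variables with means
$$\mathbf E[(x-Y)_+\mid x,j]\quad\text{and}\quad\mathbf E[(Y-x)_+-(Y-t)_+\mid x,j].$$
So $\hat x$ has conditional mean $x+\mathbf E[(Y-t)_+\mid j]$ and conditional variance at most $\mathbf E[|Y-x|\mid x,j]\le x+j$.

Given only $x$, the variable $Y$ has mean $x$, variance $2x$ and fourth central moment $24x+12x^2$. For $x\le2t/3$ we have $(Y-t)_+^2\le9(Y-x)^4/t^2$. Hence
$$\mathbf E[(\hat x-x)^2\mid x]\le\sqrt{2x}+C\qquad(x\le2t/3).$$
For all $x$, Bernstein's inequality, applied first to $\{j>2x\}$ and then to the Poisson difference, gives $\mathbf P(\hat x<0.8x\mid x)\le Ce^{-cx}$.

Write $(Z_o)_+=G(x)$, with $G=0$ on $[t/2,\infty)$. The function $G$ is convex and nonincreasing. The Gaussian tail bounds give $|G'(x)|\le C/\big(x\sqrt{\ln(et/x)}\big)$ for $x\le t$. We use the estimator $G(\hat x\vee1)$ and distinguish three cases.

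- If $x\ge1$ and $\hat x\ge0.8x$, the error is at most $|G'(0.8x)|\,|\hat x-x|$, and it is zero when $x>2t/3$.
- If $x\ge1$ and $\hat x<0.8x$, it is at most $G(1)-G(x)\le C\ln x/\sqrt{\ln(et/x)}$.
- If $x<1$, it is at most $C\big(\ln(1/x)+|\hat x-x|\big)/\sqrt{\ln t}$.

As $x$ is uniform on $[0,t]$, the mean squared error is at most
$$\frac Ct\Big(\frac1{\ln t}+\int_1^t\frac{x^{-3/2}}{\ln(et/x)}\,dx\Big)=O\Big(\frac1{t\ln t}\Big),$$
where we split the integral at $\sqrt t$.

**For monotonicity,** let $\lambda<\lambda'$ and obtain the $\lambda$-tree $\mathcal T$ by deleting edges of the $\lambda'$-tree at random. This gives $I(\lambda)\le I(\lambda')$, and therefore $I(\lambda)<1$ for all finite $\lambda$. The win–loss count against the deleted children has covariance
$$2(\lambda'-\lambda)\,\mathbf E\,\mathrm{Cov}(\Phi(Z_o),Z_o\mid\mathcal T)>0$$
with the residual $Z_o-\mathbf E[Z_o\mid\mathcal T]$. So the inequality is strict. ∎

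### A.3 Analysis of the posterior

Let $F(x)=\prod u(x_e-x_f)$, where the product runs over a set of ordered pairs $(e,f)$, the function $u:\mathbb R\to[0,1]$ is log-concave, and $F$ is not almost everywhere zero. Let $\nu_\theta$ have density proportional to $F(x)e^{-\|x-\theta\|^2/2}$. Denote its mean by $m(\theta)$ and its coordinate variances by $v_e(\theta)$, and put $\Lambda(\theta)=\ln\mathbf EF(\theta+Z)$.

The main case is the product over $\mathcal Q$ with $u=\mathbb I_{[0,\infty)}$. Then $\nu_\theta$ is the law of $X$ given $\mathcal Q$, and $\Lambda$ is the log-likelihood up to a constant. The next lemma extends a familiar property of the covariance matrix of normal order statistics.

**Lemma 1 (Stability of the posterior).** *For all $\theta,\theta',y\in\mathbb R^n$ and $t\in\mathbb R$:*

*(a) $\|m(\theta)-m(\theta')\|_r\le\|\theta-\theta'\|_r$ for $r\in\{1,\infty\}$, and $\int e^{\langle y,x-m(\theta)\rangle}d\nu_\theta\le e^{\|y\|^2/2}$.*

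*(b) $0\le v_e\le1$ and $|v_e(\theta)-v_e(\theta')|\le2\|\theta-\theta'\|_\infty$.*

*(c) $\Lambda(\theta+t\mathbf 1_e)-\Lambda(\theta)$ is within $|t|^3/3$ of $t(m_e(\theta)-\theta_e)-\frac{t^2}2(1-v_e(\theta))$.*

*Proof.* Log-concavity of $u$ makes each factor of the density satisfy the condition in (F1). So the covariance matrix $\Sigma(\theta)$ has nonnegative entries. Adding $t\mathbf 1$ to $\theta$ translates $\nu_\theta$ by $t\mathbf 1$, and $\Sigma$ is the Jacobian of $m$. Hence $\Sigma\mathbf 1=\mathbf 1$, and $\Sigma$ is doubly stochastic. It is thus a contraction in $\ell^1$, $\ell^2$ and $\ell^\infty$. This gives (a), since the log moment generating function has Hessian $\Sigma(\theta+y)$. It also gives $v_e\le1$.

For bounded nondecreasing $f$, we have $\partial_{\theta_j}\int f\,d\nu_\theta=\mathrm{Cov}(f,x_j)\ge0$. Put $t=\|\theta-\theta'\|_\infty$ and compare $\theta'$ with $\theta\pm t\mathbf 1$. The quantile functions of $x_e$ under $\nu_\theta$ and $\nu_{\theta'}$ then differ by at most $t$. So do the standard deviations, which proves (b).

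Finally, $\partial_e\Lambda=m_e-\theta_e$ and $\partial_e^2\Lambda=v_e-1$, so (c) follows from (b) and Taylor's formula. ∎

Let $g=\mathbf E[Z\mid\mathcal Q]=m(\theta)-\theta$ be the gradient of the log-likelihood. Let $g_e^R$ be the conditional mean of $Z_e$ given $H$ and the orientation inside the ball of radius $R$ around $e$.

**Lemma 2 (Locality).** *Fix any graph $H$ on $n$ vertices and any $\theta$. Let $r_D$ count the edges with an endpoint of degree above $D$. For all integers $D,R\ge1$ and all $\beta\ge1$,*
$$\sum_e\mathbf E(g_e-g_e^R)^2\le4r_D\ln2+\frac{2^{D+3}n}\beta+8nD^2\beta^2\rho^{2R},\qquad \rho=\Big(1+\frac1{2D\beta^2}\Big)^{-1}.$$

*Proof.* Call the other edges *light*. Let $h(x)=\sqrt{1+\min(x,0)^2}-1$. This function is convex and vanishes for $x\ge0$. Its derivative is bounded by $1$ and is $1$-Lipschitz. For an orientation $q$ of $H$, let $F_q$ be the product over its light edges with $u(x)=e^{-h(\beta x)}$. Write $\tilde\nu_q$ for the resulting measure and $z_q=\mathbf EF_q(X)$. Let $\tilde m$ be the mean of $\tilde\nu_{\mathcal Q}$.

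**We first replace the constraints by penalties.** On the cone $K_q$ of vectors consistent with $q$, we have $F_q=1$. So the true posterior is $\tilde\nu_q$ conditioned on $K_q$, and $\tilde\nu_q(K_q)=\mathbf P(\mathcal Q=q)/z_q$. By Jensen's inequality and Lemma 1(a),
$$e^{\langle y,m-\tilde m\rangle}\le e^{\|y\|^2/2}/\tilde\nu_{\mathcal Q}(K_{\mathcal Q}).$$
Take $y=m-\tilde m$, take logarithms and average over $\mathcal Q$. Jensen's inequality gives
$$\tfrac12\mathbf E\|m-\tilde m\|^2\le\ln\sum_qz_q=r_D\ln2+\ln\mathbf E\prod_{\{e,f\}\text{ light}}\big(1+\psi(X_e-X_f)\big),$$
where $\psi(x)=e^{-h(-\beta|x|)}\le\min(1,e^{1-\beta|x|})$.

For every fixed $x$, we have $\mathbf E\psi(X_e-x)\le2/\beta$. Integrate out the vertices one at a time. Each step involves at most $D$ factors, and expanding their product bounds its integral by $1+2^{D+1}/\beta$. Therefore
$$\mathbf E\|m-\tilde m\|^2\le2r_D\ln2+2^{D+2}n/\beta. \tag{2}$$

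**We next show that the penalized mean is local,** by a comparison in the style of Holley (1974). Fix $e$, and let $\tilde m^e$ be the mean obtained by keeping only the light edges inside its ball. Let $U,U'$ be the negative log-densities of the full and restricted penalized measures, in either order. Define
$$b_f=2D\beta\,\rho^{(R-\mathrm{dist}(e,f))_+}.$$
Neighbours $f,f'$ satisfy $|b_f-b_{f'}|\le b_f/(2D\beta^2)$. Both endpoints of a discarded edge are at distance at least $R$ from $e$. Hence, for all $x$ and $f$,
$$\partial_fU(x)-\partial_fU'(x-b)\ \ge\ b_f-D\beta^2\frac{b_f}{2D\beta^2}-D\beta\,\mathbb I_{(\mathrm{dist}(e,f)\ge R)}\ \ge\ 0 .$$
So the second measure, translated by $b$, has a nondecreasing density with respect to the first. The logarithm of this density is Lipschitz, so (F1) applies to the density and $x_e$. Using both orders gives $|\tilde m_e-\tilde m^e_e|\le b_e=2D\beta\rho^R$.

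Among functions of the orientation in the ball, $g_e^R$ is the best approximation of $g_e$ in mean square. Comparing it with $\tilde m_e^e-\theta_e$ and using (2) completes the proof. ∎

### A.4 Analysis of the local scores

In this subsection $\tau$ and the parameters of the score are fixed, and $s\to0$.

**Lemma 3 (The scores are almost independent).** *Uniformly in $e$,*
$$\mathbf E\varphi_e=c_N+Js\ell_e+o(s),\qquad\mathrm{Var}\,\varphi_e=J+o(1),$$
*for some $c_N\to0$. The sum over a class of any fixed function of $\varphi_e$ has variance $O(n)$. Moreover, $\varphi$ can be coupled with independent variables $\varphi'_e$ having the same marginals so that, whp, every object lies in at most $\ln^2N$ pairs with $\varphi_e\ne\varphi'_e$.*

*Proof.* **For the moments,** the ball around $e$ converges in law to that of the Galton–Watson tree, and $\|\theta\|_\infty\to0$. So $\mathbf E\varphi_e\to0$, while $\mathbf E\varphi_e^2$ and $\mathbf E\varphi_eZ_e$ tend to $J$. For $f\ne e$ we have $\mathbf E\varphi_eZ_f\to0$, because $f$ lies outside the ball whp.

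Put $d=\theta_f-\theta_e$. Exchanging the coordinates $e$ and $f$ and changing measure gives
$$\mathbf E\varphi_f=\mathbf E\big[\varphi_e\,e^{d(Z_e-Z_f)-d^2}\big]=\mathbf E\varphi_e+Jd+o(s).$$

**For the variance,** we use the Efron–Stein inequality. Resampling $Z_e$ affects only scores in the ball around $e$. Resampling an edge indicator changes it with probability at most $2p$. It then affects only scores in the balls around its endpoints, taken without that edge. Ball sizes have bounded second moments, so the variance is $O(n+n^2p)=O(n)$. When $\lambda=\infty$, $p$ here is the rate after discarding.

**For the coupling,** record how often each of the finitely many score values occurs in each class. Given these counts, each of $\varphi$ and $\varphi'$ is uniformly arranged within classes. Draw the two count vectors independently. They have equal means and variances $O(n)$, so whp their $\ell^1$ distance is at most $N\ln N$.

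Choose arrays with these counts that disagree in as few places as possible, and apply one uniform class-preserving permutation to both. In each class, the number of disagreements at a given object is hypergeometric with mean $O(\ln N)$. The claim follows from (F2) and a union bound. ∎

Let $W$ be the symmetric matrix with entries $\varphi'_e-\mathbf E\varphi'_e$ and zero diagonal. In both theorems $sN=\Omega(\sqrt N)$, so Lemma 3 gives
$$\Psi=M+W+\Delta,\qquad M_{ij}=Js\big(\ell(\tau_i,\tau_j)-\kappa\big),\qquad \max_i\sum_j|\Delta_{ij}|=o(sN)\ \text{ whp}. \tag{3}$$
In particular, $\|\Delta\|=o(sN)$. By (1), the nonzero eigenvalues of $M$ are $JsN(2^{-k}-2^{-L})$ with multiplicity $2^k$, for $0\le k<L$. Its top unit eigenvector $\chi$ equals $\pm N^{-1/2}$ on $\mathcal X_\pm$.

**Lemma 4 (The Fisher information is $I$).** *We have $\limsup\frac1n\mathbf E\|g-\varphi\|^2\le I-J$. In each class, the average of $g_e$ is $O_{\mathbf P}(1/N)$, and the averages of $g_e^2$ and of $1-v_e(\theta)$ tend to $I$ in probability. Also $\|g\|_\infty\le3\sqrt{\ln N}$ whp.*

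*Proof.* We claim that $\limsup\frac1n\mathbf E\|g\|^2\le I$. This is trivial for $\lambda=\infty$. Otherwise, write
$$\mathbf Eg_e^2=\mathbf E(g_e^R)^2+\mathbf E(g_e-g_e^R)^2.$$
By local convergence and continuity in $\theta$, the first term tends to $\mathbf E[\mathbf E[Z_o\mid\mathcal T_R]^2]\le I$. Since $\mathbf Er_D/n\le\mathbf E[\deg(e)\,\mathbb I_{(\deg(e)>D)}]$, Lemma 2 makes the average of the second term arbitrarily small when $D$, then $\beta$, then $R$ are chosen large. This proves the claim.

Both $\mathbf E\langle g,\varphi\rangle=\mathbf E\langle Z,\varphi\rangle$ and $\mathbf E\|\varphi\|^2$ equal $(J+o(1))n$, which gives the first statement. The class averages of $\varphi_e^2$ tend to $J$ by Lemma 3. Letting $J\to I$ shows that those of $g_e^2$ tend to $I$.

By Jensen's inequality, the class sums of $g_e$ and of $g_e^2+v_e-1=\mathbf E[Z_e^2-1\mid\mathcal Q]$ have second moments at most $2n$. It also gives $\mathbf Ee^{tg_e}\le e^{t^2/2}$. The remaining statements follow. ∎

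### A.5 Analysis of exact recovery

*Proof of Theorem 1.* The outline follows work on independent observations: a swap of two objects for the lower bound (Abbe et al., 2016), and a spectral start with iterative refinement for the upper bound (Lu and Zhou, 2016).

**We first prove impossibility when $\alpha I<4$.** The prior is uniform, so maximum likelihood has the highest success probability. It suffices to show that whp some other hierarchy is more likely than the true one.

Fix $\tau$ and sibling pure clusters $\mathcal G,\mathcal G'$. For $i\in\mathcal G$, let $d^i\in\mathbb R^n$ equal $s$ on the pairs joining $i$ to $\mathcal G'$, equal $-s$ on those joining $i$ to $\mathcal G\setminus\{i\}$, and vanish elsewhere. Define $d^{i'}$ symmetrically for $i'\in\mathcal G'$. Swapping $i$ and $i'$ replaces $\theta$ by $\theta+d$, where $d$ is $d^i+d^{i'}$ with the coordinate $\{i,i'\}$ set to zero. Its support $e_1,\dots,e_k$ has size $k=4(N_0-1)$.

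**To expand the likelihood,** put $\theta^j=\theta+\sum_{r\le j}d_{e_r}\mathbf 1_{e_r}$ and
$$\zeta_j=|m_{e_j}(\theta^{j-1})-m_{e_j}(\theta)|/s .$$
Lemma 1 gives $\zeta_j\le1$ and
$$\Big|\Lambda(\theta+d)-\Lambda(\theta)-\langle d,g\rangle+\frac{s^2}2\sum_j\big(1-v_{e_j}(\theta)\big)\Big|\le s^2\sum_j\zeta_j+O(Ns^3). \tag{4}$$

Let $\mathcal F_j$ be generated by the orbit of $\mathcal Q$ under the class-preserving permutations that fix $e_1,\dots,e_j$. These $\sigma$-fields increase, and $\zeta_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j-1}$, the data are uniform on their orbit, and the group preserves both $\theta$ and $\theta^{j-1}$. So $\mathbf E[\zeta_j\mid\mathcal F_{j-1}]$ is the average of $|m_f(\theta^{j-1})-m_f(\theta)|/s$ over the $\Theta(n)$ unfixed pairs $f$ in the class of $e_j$. By the $\ell^1$ bound in Lemma 1(a), this average is $O(k/n)=O(1/N)$.

Since $e^\zeta\le1+2\zeta$ on $[0,1]$, we get $\mathbf E\exp(\sum_j\zeta_j)=O(1)$. Hence $\sum_j\zeta_j\le3\ln N$ except with probability $O(N^{-3})$. Whp, the right side of (4) is therefore $o(1)$ for all swaps at once.

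Given $\mathcal F_0$, the numbers $1-v_{e_j}\in[0,1]$ are sampled without replacement from two classes. By (F2) and Lemma 4, their sum is $k(I+o(1))$ for all swaps, whp. The coordinate $\{i,i'\}$ contributes $O(s\|g\|_\infty)=o(1)$. Thus, whp and uniformly in $i,i'$,
$$\Lambda(\theta+d)-\Lambda(\theta)=\langle d^i,g\rangle+\langle d^{i'},g\rangle-(2\alpha I+o(1))\ln N. \tag{5}$$

**To find a misleading object,** fix a small $\eta>0$ and scores with $I-J<\eta$. Let $r$ be $g-\varphi$ with its class averages subtracted. By Lemmas 3 and 4, uniformly in $i$,
$$\langle d^i,g\rangle=\langle d^i,\varphi'-\mathbf E\varphi'\rangle+\langle d^i,r\rangle+O_{\mathbf P}(s\ln^2N).$$

With probability at least $1-\sqrt\eta-o(1)$, we have $\|r\|^2\le\sqrt\eta\,n$ and $\|r\|_\infty=O(\sqrt{\ln N})$. The vector $r$ is exchangeable within classes. Condition on its values in each class and apply Bernstein's inequality through (F2). Outside a further event of probability $o(1)$,
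$$\max_i|\langle d^i,r\rangle|\le C\eta^{1/4}\ln N,$$
where $C$ depends only on $\alpha$ and $L$.

For the first term, fix $V\subset\mathcal G$ of size $\lfloor N_0/\ln N\rfloor$. By Hoeffding's inequality, the pairs inside $V$ contribute $O(s\sqrt{|V|\ln N})=o(\ln N)$ for all $i\in V$, whp. The remaining sums are independent over $i\in V$, and each has variance $(2\alpha J+o(1))\ln N$. By (F3), each exceeds $2\sqrt{(1-\eta)\alpha J}\ln N$ with probability $N^{-1+\eta+o(1)}$. So whp one of them does.

Letting $\eta\to0$ gives $\max_i\langle d^i,g\rangle\ge(2\sqrt{\alpha I}-o(1))\ln N$ whp. The same holds in $\mathcal G'$. By (5), some swap raises the log-likelihood by at least
$$\big(4\sqrt{\alpha I}-2\alpha I-o(1)\big)\ln N,$$
which is positive because $0<\alpha I<4$.

**We now prove that Algorithm 1 succeeds when $\alpha J>4$.** By (3) and (F4), whp
$$\|\widehat\Psi-M\|\le2\|W+\Delta\|=o(sN).$$
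The difference has bounded rank, so $\|\widehat\Psi-M\|_F^2=o(s^2N^2)$.

Rows of $M$ agree within pure clusters and are otherwise at distance at least $a=Js\sqrt{N_0}$. Call a row of $\widehat\Psi$ *good* if it is within $a/10$ of the corresponding row of $M$. All but $o(N)$ rows are good. A ball of radius $a/3$ contains good rows from at most one pure cluster. If its centre is good, it contains all good rows of that cluster. Each round of Step 2 therefore finds a new pure cluster up to $o(N)$ errors.

For $i\in\mathcal G_c$ and $c'\ne c$, consider $\big(\Psi(\mathbf 1_{\mathcal G_c}-\mathbf 1_{\mathcal G_{c'}})\big)_i$. The contribution of $M$ is at least $JsN_0$. By Bernstein's inequality, that of $W$ is below $-(1-\eta)JsN_0$ with probability at most
$$N^{-(1-\eta)^2\alpha J/4+o(1)},$$
which is $o(1/N)$ for small $\eta$. So whp all these margins exceed $\varepsilon sN$, for a constant $\varepsilon>0$.

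Suppose that the current partition has $k=o(N)$ errors. Let $x_c$ be the difference between the current and true indicator vectors of cluster $c$. Then $\|(M+\Delta)x_c\|_\infty=o(sN)$. An object $i$ is misplaced in the next round only if $|(Wx_c)_i|\ge\varepsilon sN/3$ for some $c$. The number of such objects is at most
$$\frac{2^L\|W\|^2k}{(\varepsilon sN/3)^2}=O\Big(\frac k{\ln N}\Big)\le\frac k2 .$$
Step 3 thus removes all errors.

Finally, the average of $\Psi$ between $\mathcal G_c$ and $\mathcal G_{c'}$ is $Js(\ell(c,c')-\kappa)+o(s)$. Average linkage therefore merges the clusters level by level. ∎

### A.6 Analysis of weak recovery

We need a bound on the correlation of two hierarchies. We write $\mathrm{MI}$ for mutual information in nats.

**Lemma 5 (Correlation against entropy).** *Let $P$ be a law on pairs of labels with uniform marginals. For independent draws $(c,c')$ and $(\tilde c,\tilde c')$ from $P$,*
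$$\Gamma(P):=\mathbf E\big[(\ell(c,\tilde c)-\kappa)(\ell(c',\tilde c')-\kappa)\big]\le2\kappa^2\,\mathrm{MI}(P).$$

*Proof.* The coefficients in (1) lie in $[0,\kappa]$, and each value of $(A_k,A'_l)$ has probability at most $2^{-\max(k,l)}$. Expanding both factors gives
$$\Gamma(P)\le\kappa^2\sum_{k,l=0}^{L-1}2^{-\max(k,l)}T_{kl},\qquad T_{kl}=\mathbf E\big[\mathbf E[\epsilon_k\epsilon'_l\mid A_k,A'_l]^2\big].$$
Put $\iota_{kl}=\mathrm{MI}(\epsilon_k;\epsilon'_l\mid A_k,A'_l)$. By the chain rule, these numbers sum to $\mathrm{MI}(P)$.

Given $(A_k,A'_l)$, let $x,y$ be the means of $\epsilon_k,\epsilon'_l$ and let $z$ be their covariance, so that $T_{kl}=\mathbf E(z+xy)^2$. Each bit is uniform given its own prefix. Pinsker's inequality and the chain rule therefore give
$$\mathbf Ez^2\le2\iota_{kl},\qquad\mathbf Ex^2\le2\sum_{j<l}\iota_{kj},\qquad\mathbf Ey^2\le2\sum_{j<k}\iota_{jl}.$$
If $l=0$, then $x=0$. If $k>l\ge1$, we use $(z+xy)^2\le2z^2+2x^2$. If $k=l\ge1$, we use $(z+xy)^2\le2z^2+x^2+y^2$. These cases yield, respectively,
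$$T_{k0}\le2\iota_{k0},\qquad T_{kl}\le4\sum_{j\le l}\iota_{kj},\qquad T_{kk}\le4\iota_{kk}+2\sum_{j<k}(\iota_{kj}+\iota_{jk}).$$
The case $k<l$ is symmetric.

In the weighted sum, $\iota_{00}$ has coefficient $2$. For $k\ge1$ and $j\le k$, each of $\iota_{kj}$ and $\iota_{jk}$ has coefficient at most $4k\,2^{-k}\le2$. ∎

*Proof of Theorem 2.*

**We first prove impossibility when $\gamma\kappa^2I<1$.** We use a truncated second moment, adapting the overlap computation for block models (Banks et al., 2016). Let $\mathbf P_0$ be the law of $\mathcal Q$ at $\theta=0$, and let $\mathcal L_\theta=e^{\Lambda(\theta)-\Lambda(0)}$. Here $m_e$ and $v_e$ stand for $m_e(0)$ and $v_e(0)$.

Let $\mathcal E$ be the event that
$$\|m\|_\infty\le\ln N,\qquad\Big|\sum_em_e^2-In\Big|\le\eta_Nn,\qquad\Big|\sum_e(m_e^2+v_e-1)\Big|\le\eta_Nn .$$
By Lemma 1, $m_e=g_e+O(s)$ and $v_e=v_e(\theta)+O(s)$. Lemma 4 shows that $\mathcal E$ holds whp under the planted model if $\eta_N\to0$ slowly enough.

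We claim that, uniformly over the mean vectors $\theta,\theta'$ of two labellings,
$$\mathbf E_0[\mathcal L_\theta\mathcal L_{\theta'}\mathbb I_{\mathcal E}]\le\exp\big(I\langle\theta,\theta'\rangle+o(N)\big). \tag{6}$$

**To prove (6),** note that $\mathbf P_0$ and $\mathcal E$ are invariant under all permutations of the $n$ pairs. We may thus fix $\mathcal Q\in\mathcal E$ and average over a uniform rearrangement of the list $(\theta_e,\theta'_e)_e$.

Draw $(\xi_e,\xi'_e)$ independently from the empirical law of this list. With probability at least $(n+1)^{-(L+1)^2}$ the draws have exactly that empirical law, and they are then a uniform rearrangement. So it suffices to bound $\mathbf E_{\xi,\xi'}[\mathcal L_\xi\mathcal L_{\xi'}]$. The draws are centred and $O(s)$, with common variance $\omega=O(s^2)$ and covariance $\omega'=\langle\theta,\theta'\rangle/n$.

Switch on the coordinates one at a time. By Lemma 1, the step at $e$ multiplies $\mathcal L_\xi\mathcal L_{\xi'}$ by
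$$\exp\Big(\xi_ea_e+\xi'_ea'_e-\tfrac12(\xi_e^2+\xi_e'^2)(1-v_e)+O(s^3)\Big),$$
where $a_e,a'_e$ depend only on earlier draws and equal $m_e+O(s)$. By Taylor expansion, the conditional expectation of this factor is at most
$$\exp\Big(\omega(m_e^2+v_e-1)+\omega'm_e^2+O(s^3\ln^3N)\Big).$$
This bound does not depend on the earlier draws, so we can multiply it over $e$. Since $ns^2=O(N)$ and $ns^3\ln^3N=o(N)$, we obtain (6).

**To apply (6),** let $\tau'$ be drawn from the posterior given $\mathcal Q$, and let $P$ be the empirical joint law of $(\tau_i,\tau'_i)$. Let $\bar{\mathcal L}$ be the prior average of $\mathcal L_\theta$. Under the planted model, $\mathbf P(\bar{\mathcal L}<1/N)\le1/N$. With respect to two independent priors and $\mathbf P_0$, the triple $(\tau,\tau',\mathcal Q)$ has density $\mathcal L_\theta\mathcal L_{\theta'}/\bar{\mathcal L}$.

There are polynomially many possible $P$. By Stirling's formula, independent labellings produce each one with probability at most $N^{O(1)}e^{-N\,\mathrm{MI}(P)}$. Lemma 5 gives
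$$\langle\theta,\theta'\rangle=\tfrac12s^2N^2\Gamma(P)+O(1)\le\gamma\kappa^2N\,\mathrm{MI}(P)+o(N).$$
For every $\varepsilon>0$, it follows that
$$\mathbf P(\mathrm{MI}(P)\ge\varepsilon)\le\mathbf P(\mathcal E^c)+\frac1N+\exp\big(-(1-\gamma\kappa^2I)\varepsilon N+o(N)\big)\to0 .$$

Put $y_i=\mathbb I_{(\tau_i=c)}-2^{-L}$, and define $y'$ from $\tau'$ in the same way. Then $\langle y,y'\rangle=N(P(c,c)-4^{-L})$, so Pinsker's inequality gives $\mathbf E\langle y,y'\rangle^2=o(N^2)$. For any estimator $S$,
$$\mathbf E\langle\mathbf 1_S,y\rangle^2\le N\,\mathbf E\big\|\mathbf E[yy^\top\mid\mathcal Q]\big\|_F\le N\big(\mathbf E\langle y,y'\rangle^2\big)^{1/2}=o(N^2).$$
This proves the first part of the theorem.

**We now prove achievability when $\gamma\kappa^2J>1$.** The top eigenvalue of $M/\sqrt{JN}$ tends to $d=\kappa\sqrt{\gamma J}>1$, and the next one tends to some $d'\le d/2$. Let $y$ be a top unit eigenvector of $\Psi$. Apply (3) and (F4) to $\Psi/\sqrt{JN}$ and to $\Psi/\sqrt{JN}-d\chi\chi^\top$. Evaluating both quadratic forms at $y$ gives
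$$d\langle y,\chi\rangle^2\ge\vartheta(d)-\vartheta(d')-o_{\mathbf P}(1).$$
So $|\langle y,\chi\rangle|\ge c_0$ whp, for a constant $c_0>0$.

Let $x_i$ be $\sqrt Ny_i$ truncated to $[-2/c_0,2/c_0]$. Truncation changes the vector by at most $c_0N/2$ in $\ell^1$, so
$$\Big|\sum_{i\in\mathcal X_+}x_i-\sum_{i\in\mathcal X_-}x_i\Big|\ge c_0N/2 .$$
Put each $i$ in $S$ independently with probability $\frac12+\frac{c_0x_i}4$. Hoeffding's inequality gives the claim for any $\varepsilon<c_0^2/8$. ∎

### A.7 The case of observed similarities

It remains to prove the last sentence of each theorem. Similarities determine all comparisons, so the algorithms for $\lambda=\infty$ apply.

For the lower bounds, let the data be $X$ and let $\Lambda$ be its log-density. Then $m(\theta)=X$, $v_e=0$ and $g=Z$, so the conclusions of Lemma 1 hold trivially. Lemma 4 holds with $I=1$ by its proof for $\lambda=\infty$, with the scores computed from simulated comparisons. The permutation symmetries are unchanged, so both impossibility proofs apply as written. ∎
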